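# Hidden good deals in basket option markets: Size bounds and implications

Claude

*Autonomous unpublished manuscript*

**A.M.S.** 91G20, 91G70, 52A35.

**J.E.L.** G11, G13, G22.

**Key-words** Coherent risk measure; Good deal size; Basket option; Helly type theorem; Market integration.

**Abstract.** Balbás, Garrido and Okhrati measure the size of a good deal per dollar of sold assets. We will study how much of this size may be invisible in every submarket of $k$ securities. Consider a coherent risk measure and basket options on $d$ assets whose joint density is bounded and decays fast enough, as in the non-degenerate Black and Scholes model. If the normalized quotations are bounded away from zero, the invisible part is $O(k^{-1/2-3/(2d)})$, however many options are listed. Our main result is that this exponent cannot be improved if $d\geq2$, the density is bounded away from zero on some cube, and the risk measure belongs to a wide class containing every $CVaR$. For every large $k$ we will construct an arbitrage free market of basket calls in which no $k$ options generate a good deal, while the whole market attains the bound up to a power of $\log k$. Consequences for premium calculation and market integration will be given.

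## 1 Introduction

An arbitrage free market may contain zero-cost portfolios with negative risk. Once such a good deal ($GD$) is available, many risk minimization problems become unbounded. Conditions for this phenomenon may be found in Armstrong and Brigo (2022) and Herdegen and Khan (2022). Balbás *et al.* (2016, 2019) introduced a measure $\tilde N$ of its size. It is the largest fall in risk that can be obtained at no cost by selling one dollar of securities. It is also the smallest relative modification of the quotations that removes every $GD$.

These authors stress that $\tilde N$ grows with the set of available securities, and they suggest applying it to market integration. Both comments lead to the same question. Let $\tilde N_k$ be the largest size found in a submarket with at most $k$ risky securities. How large can $\tilde N-\tilde N_k$ be? In particular, how large a price modification may a market need if none of its small submarkets needs any?

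For arbitrage among calls on one asset there is a simple precedent, since it is enough to inspect three calls at a time (Davis and Hobson, 2007, Cohen *et al.*, 2020). For general securities, the normalization of $\tilde N$ allows one to apply Maurey's sampling argument (Pisier, 1981), and returns with bounded second moments give $\tilde N-\tilde N_k=O(k^{-1/2})$. This is the rate of the Helly theorem without dimension of Adiprasito *et al.* (2020). Recent extensions and optimality results are in Ivanov (2026) and Ivanov and Kadets (2026).

We will find the optimal exponent for basket options on $d\geq2$ assets. It equals
$$\beta=\frac12+\frac3{2d}.$$
More precisely, under Assumptions 1–3 below, and for normalized quotations above a small fixed floor, the worst value of $\tilde N-\tilde N_k$ for large $k$ lies between $c\,(k\log^Ak)^{-\beta}$ and $Ck^{-\beta}$, where $A$ depends only on $d$. The lower bound is reached by arbitrage free markets with $\tilde N_k=0$.

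The exponent $\beta$ is known in the approximation of zonoids (Bourgain and Lindenstrauss, 1988, Bourgain *et al.*, 1989, Matoušek, 1996) and in approximation by shallow neural networks (Siegel and Xu, 2024). Our upper bound is an adaptation of the stratified sampling of Bourgain and Lindenstrauss. The lower bounds of that literature do not answer our question. They show that some pay-offs cannot be approximated with few options, but a small portfolio may be a $GD$ without being close to the optimal one.

We must therefore exclude all the small portfolios at once. The new tool is Proposition 9. If a random half of a grid of basket calls is listed, then the options in a small portfolio cannot offset each other as well as those in a large one. Its proof combines an incidence estimate in the manner of Córdoba (1977) with sampling and counting ideas used for random sets of characters (Talagrand, 1998, Rudelson and Vershynin, 2008). We will also borrow nearly orthogonal ridge functions (Siegel and Xu, 2024) and jittered sampling (Beck and Chen, 1987).

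Section 2 will present the framework. Section 3 will give the upper bound (Theorem 3), the construction, and the lower bound (Theorem 10). Section 4 will deal with premium calculation and market integration, and Section 5 will conclude.

## 2 Preliminaries and notations

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ with expectation $\mathbb E$, and let $\|\cdot\|_2$ be the norm of $L^2$. The symbol $|\cdot|$ will stand for the Euclidean norm of a vector and for the cardinality of a finite set. The risk measures will be those of Balbás *et al.* (2016).

**Assumption 1** *$\rho(y)=\max\{-\mathbb E(yz);\ z\in\Delta_\rho\}$ for $y\in L^2$, where $\Delta_\rho\subset L^2$ is convex and weakly compact, contains $1$, and consists of non-negative variables with expectation one.* □

Put $M_\rho=\sup\{\|z\|_2;\ z\in\Delta_\rho\}<\infty$. Then
$$\rho(y+y')\leq\rho(y)+M_\rho\|y'\|_2.\tag{1}$$
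The lower bounds will need some aversion to risk.

**Assumption 2** *There is $\delta\in(0,1)$ such that $\Delta_\rho$ contains every $z$ with $\mathbb E(z)=1$ and $|z-1|\leq\delta$.* □

For $CVaR_\alpha$ with $0<\alpha<1$, the set $\Delta_\rho$ consists of the densities bounded by $1/(1-\alpha)$, so Assumption 2 holds. It follows for mixtures of these measures, and for a robust $CVaR$ whose priors include $\mathbb P$. Notice that $\delta$ may be taken as small as desired.

A market consists of the riskless asset $S_0=1$, with price $p_0=1$, and non-negative pay-offs $S_1,\dots,S_m\in L^2$ with quotations $p_j>0$. The price of a portfolio will be denoted by $\Pi$. The $GD$ size $\tilde N$ is the optimal value of
$$Max\ -\rho\Big(\sum_{j=0}^m(x_j-y_j)S_j\Big)\quad\begin{cases}\sum_{j=0}^mp_jx_j\leq\sum_{j=0}^mp_jy_j\leq1\\ x_j,y_j\geq0,\quad j=0,\dots,m.\end{cases}\tag{2}$$
Balbás *et al.* (2016, Proposition 7 and Corollary 9) show that (2) is solvable, that there is no $GD$ exactly when $\tilde N=0$, and that
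$$\tilde N=\min_{z\in\Delta_\rho}\ \max_{0\leq i,j\leq m}\Big(\frac{\mathbb E(S_jz)}{p_j}-\frac{\mathbb E(S_iz)}{p_i}\Big).\tag{3}$$

**Definition 1** *$\tilde N_k$ is the largest $GD$ size among the submarkets composed of $S_0$ and at most $k$ other securities. The difference $\tilde N-\tilde N_k\geq0$ is the hidden $GD$ size.* □

**Proposition 2** *Under Assumptions 1 and 2, write $p_j=\mathbb E(S_j)+e_j$. Suppose that*
$$\Big|\sum_{j=1}^ma_je_j\Big|\leq\delta\,\mathbb E\Big|a_0+\sum_{j=1}^ma_jS_j\Big|\tag{4}$$
*whenever at most $k$ of $a_1,\dots,a_m$ are non-null. Then every submarket in Definition 1 is priced by a stochastic discount factor ($SDF$) $z$ with $|z-1|\leq\delta$, and $\tilde N_k=0$.*

**Proof.** On the span of a submarket, $a_0+\sum a_jS_j\mapsto\sum a_je_j$ is a well-defined functional with norm at most $\delta$ for the $L^1$ norm. The Hahn–Banach theorem represents it by a variable $z'$ with $|z'|\leq\delta$ and $\mathbb E(z')=0$. Thus $z=1+z'\in\Delta_\rho$ prices the submarket. Every feasible pay-off $y$ satisfies $-\rho(y)\leq\mathbb E(yz)\leq0$. □

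Let $X$ be the vector of final prices of $d$ underlying assets, with values in $\mathbb R^d_+$.

**Assumption 3** *$X$ has a density $\varphi$ with $\varphi(x)\leq C_0(1+|x|^2)^{-(d+3)/2}$ everywhere and $\varphi\geq c_0>0$ on some cube.* □

This holds for every log-normal vector with non-singular covariance matrix, whose density is bounded and decays faster than every power.

A *basket market* is one with $S_j=(w_j\cdot X-b_j)^+$ and $(w_j,b_j)\in\mathbb R^{d+1}\setminus\{0\}$. Calls, puts and spread options are included. It has *floor* $\pi>0$ if $p_j\geq\pi|(w_j,b_j)|$ for $j=1,\dots,m$.

Unless otherwise indicated, $c$ and $C$ will be positive constants depending only on $d$ and $\varphi$, and they may change from line to line. Some objects will be chosen at random, and $\mathbf E$ will denote the mean over those choices.

## 3 Measuring the hidden good deal size

### 3.1 An upper bound

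**Theorem 3** *Under Assumptions 1 and 3, every basket market with floor $\pi$ satisfies*
$$\tilde N-\tilde N_k\leq CM_\rho\,\pi^{-1}k^{-\beta},\qquad k\geq4(d+3).$$

**Proof.** Write $\bar X=(X,1)$ and $\theta_j=(w_j,-b_j)$. Rescaling a security and its price does not affect (2), so we can suppose that $|\theta_j|=1$ and $p_j\geq\pi$.

With $\bar x=(x,1)$, the map $x\mapsto\bar x/|\bar x|$ into the unit sphere of $\mathbb R^{d+1}$ has Jacobian $|\bar x|^{-d-1}$. It therefore carries $|\bar x|^2\varphi(x)dx$ to a measure with density at most $C_0$. Consequently,
$$\mathbb E\big(|\bar X|^2\,1_{\{|\theta\cdot\bar X|\leq t|\bar X|\}}\big)\leq Ct\tag{5}$$
for every unit vector $\theta$ and every $t>0$.

Let $s=\lfloor k/(4(d+3))\rfloor$, and divide the sphere into at most $s$ pieces of diameter at most $t=Cs^{-1/d}$. A solution of (2) buys at most $1/\pi$ options in total. If it buys a quantity $\mu>0$ of options with $\theta_j$ in a given piece, divide that position into $\lceil\mu\pi s\rceil$ equal lots. Do the same with the sales. We obtain at most $4s$ lots, each of total quantity at most $1/(\pi s)$.

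For a lot $\xi=(\xi_j)$, consider the polytope of vectors $\xi'\geq0$ whose support lies in that of $\xi$ and such that
$$\sum_j\xi'_j\,(\theta_j,p_j,1)=\sum_j\xi_j\,(\theta_j,p_j,1).$$
Its vertices have at most $d+3$ non-null components. Replace $\xi$ with a random vertex $\xi'$ whose mean is $\xi$, independently for the different lots. The new portfolio has at most $k$ options. It is feasible because the value of every lot is preserved.

Let $Y=\sum_j(\xi'_j-\xi_j)S_j$ be the error of one lot, and let $\theta$ be one of its vectors $\theta_j$. If $|\theta\cdot\bar X|>t|\bar X|$, then either all the options of the lot are exercised or none is, and $Y=0$ in both cases. Otherwise each of them pays at most $2t|\bar X|$, so $|Y|\leq2t|\bar X|/(\pi s)$. By (5), $\|Y\|_2^2\leq Ct^3/(\pi s)^2$.

The errors are independent and centered elements of $L^2$. Hence the squared norm of the total error has mean at most $C\pi^{-2}s^{-1-3/d}$. Some outcome does not exceed this mean, and (1) ends the proof. □

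**Remark 4** For general securities the exponent is $1/2$. Suppose that $\|S_j/p_j\|_2\leq\sigma$ and $k$ is even. Sampling $k/2$ purchases and $k/2$ sales in proportion to their value gives $\tilde N-\tilde N_k\leq2M_\rho\sigma/\sqrt k$.

Conversely, under Assumption 2, take independent symmetric signs $r_j$, and put $S_j=1+r_j$ and $p_j=1-\delta/\sqrt{2k}$. Khintchine's inequality gives (4), so $\tilde N_k=0$. Borrowing in order to buy $1/m$ units of each security gives $\tilde N\geq\delta/\sqrt{2k}-M_\rho/\sqrt m$. Basket options on a fixed number of assets are far from independent, and they will require a different construction. □

### 3.2 A grid of basket calls

Suppose for the rest of Section 3 that $d\geq2$ and Assumption 3 holds. After a translation and a dilation of $X$ we can suppose that $\varphi\geq c_0$ on $U=[0,1)^d$. This preserves the class of basket options and only modifies constants.

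Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$. For a large integer $n$ put
$$h=\frac1{8dn},\qquad\lambda=\log n,\qquad\mathcal G=\{1,\dots,n\}^{d-1}\times\{1,\dots,n\}.$$
For $i=(u,v)\in\mathcal G$ define
$$\ell_i(x)=x_1-\tfrac12+h(u\cdot y-v),\qquad g_i=\ell_i^+.$$
In the original coordinates these are calls with positive and uniformly bounded weights and strikes. Since $|h(u\cdot y-v)|\leq1/8$ on $U$,
$$c\leq\mathbb E(g_i(X))\leq C.\tag{6}$$
Divide $U$ into half-open cubes of side $h$, called *cells*. Let $T_i$ be the union of the cells meeting $\{|\ell_i|\leq h/2\}$. Then $|\ell_i|\leq2h$ on $T_i$.

**Lemma 5** *Let $\omega$ be a smooth function on $\mathbb R^{d-1}$ whose derivatives of orders $0,\dots,d$ are integrable. There is $C_\omega$ such that every compactly supported $\Gamma\in C^d(\mathbb R)$ satisfies*
$$\sum_{u\in\mathbb Z^{d-1}\setminus\{0\}}\ \sum_{v\in\mathbb Z}\Big|\int\Gamma^{(d)}(u\cdot y-v)\,\omega(y)\,dy\Big|\leq C_\omega\sup_{s\in\mathbb R}\sum_{v\in\mathbb Z}|\Gamma(s-v)|.$$

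**Proof.** Integrate by parts $d$ times in the direction $e=u/|u|$. The integral becomes $(-1)^d|u|^{-d}\int\Gamma(u\cdot y-v)\,\partial_e^d\omega(y)\,dy$. Add over $v$, and use that $\sum|u|^{-d}$ converges in dimension $d-1$. □

Next we construct test functions that recover the holdings of a portfolio from its pay-off.

**Lemma 6** *There are smooth functions $\psi_i$, $i\in\mathcal G$, supported in $U$, with the following properties.*

*a) $\int\psi_i=0$, $\int\psi_ig_i=h^2$, and $\int\psi_ig_j=0$ for $j\neq i$.*

*b) $|\psi_i|\leq C\tau_i$, where $\tau_i=\sum_jP_{ij}1_{T_j}$ and $P$ is a non-negative matrix whose row and column sums are at most one. In particular, $0\leq\tau_i\leq1$ and $\tau_i$ is constant on every cell.*

*c) The derivatives of $\psi_i$ of order $q\geq0$ in any unit direction are bounded by $C^{q+1}(q!)^2h^{-q}$.*

**Proof.** Let $\chi$ be the probability density on $(0,1)^{d-1}$ proportional to $\prod_l\exp(-1/(y_l(1-y_l)))$. For $0<\varsigma\leq1/2$ let
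$$\Gamma(s)=\frac{s^d}{d!}\exp\Big(-\frac{s^2}{\varsigma^2-s^2}\Big)\ \text{ if }|s|<\varsigma,\qquad\Gamma(s)=0\ \text{ otherwise}.$$
Then $\Gamma^{(d)}(0)=1$ and $|\Gamma|\leq\varsigma^d$. The function $\phi_i(x)=\Gamma^{(d+2)}(\ell_i(x)/h)\chi(y)$ vanishes outside $T_i$ and has null integral. Two integrations by parts in $x_1$ give, for $i-j=(u,v)$,
$$G_{ij}:=h^{-2}\int\phi_ig_j=\int\Gamma^{(d)}(u\cdot y-v)\chi(y)\,dy.$$
Thus $G_{ii}=1$, and $G_{ij}=0$ if $u=0$ and $v\neq0$.

By Lemma 5 we can fix $\varsigma$, depending only on $d$, so that the absolute row and column sums of $G-Id$ are at most $1/2$. The Neumann series shows that those of $G^{-1}$ are at most $2$. Take $\psi_i=\sum_j(G^{-1})_{ij}\phi_j$ and $P_{ij}=|(G^{-1})_{ij}|/2$. This gives *a)* and *b)*.

Finally, $\Gamma$ and $\chi$ are standard bump functions of Gevrey order two, that is, their derivatives of order $q$ are bounded by $C^{q+1}(q!)^2$. The Leibniz rule gives *c)*. □

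Few points can lie close to many of the exercise boundaries of a small family of calls.

**Lemma 7** *For $L\subset\mathcal G$ and $\epsilon>0$, the set $B=\{x\in U;\ \sum_{i\in L}\tau_i(x)>\epsilon n^{d-1}\}$ is a union of at most $C\epsilon^{-4}|L|^2n^{-d}$ cells.*

**Proof.** Take $x\neq x'$ in $U$, at distance $D$ in the maximum norm. We claim that at most $Cn^{d-2}/D$ sets $T_j$ contain both points. For each $u$ there are at most five possible values of $v$, which proves the claim if $D\leq8h$.

Suppose that $D>8h$. If $T_{(u,v)}$ contains both points, then
$$|x_1-x_1'+hu\cdot(y-y')|\leq4h.$$
Hence $|x_1-x'_1|\leq4h+D/8<D$, and so $D=|y_l-y'_l|$ for some $l$. Once the other components of $u$ are fixed, $u_l$ lies in an interval of length $8/D$. The claim follows.

Let $V\leq1$ be the volume of $B$. The integral of $|x-x'|^{-1}$ over a set of given volume is largest for a ball centered at $x$. Since $d\geq2$,
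$$\sum_j vol(B\cap T_j)^2\leq Cn^{d-2}\int_B\int_B\frac{dx\,dx'}{|x-x'|}\leq Cn^{d-2}V^{2-1/d}\leq Cn^{d-2}V^{3/2}.$$
The matrix $P$ is a contraction for the Euclidean norm, so $\sum_i(\int_B\tau_i)^2$ has the same bound. By the Cauchy–Schwarz inequality,
$$\epsilon n^{d-1}V\leq\sum_{i\in L}\int_B\tau_i\leq C|L|^{1/2}n^{(d-2)/2}V^{3/4}.$$
Therefore $V\leq C\epsilon^{-4}|L|^2n^{-2d}$, and it remains to divide by $h^d$. □

**Lemma 8** *For large $n$ there is a set $\mathcal N\subset\mathbb R^{\mathcal G}$ with $\log|\mathcal N|\leq C\lambda^{2d+1}$ and the following property. If $\sigma$ is a signed measure carried by one cell, with total variation at most $n^d$, then some $b\in\mathcal N$ satisfies $|b_i-\int\psi_i\,d\sigma|\leq n^{-d}/16$ for every $i$.*

**Proof.** Let $q=\lceil(2d+1)\log_2n\rceil$, and let $C_1$ be the constant of Lemma 6*c*. Divide a cell into $O(q^d)$ cubes of diameter at most $h/(2C_1q)$. On each of them, $\psi_i$ differs from a Taylor polynomial of degree $q-1$ by at most
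$$C_1^{q+1}\,q!\,(2C_1q)^{-q}\leq C_1n^{-2d-1}.$$
These piecewise polynomials are bounded by $C$ and belong to a fixed space of dimension at most $C\lambda^{2d}$.

Endow that space with the supremum norm. Then $\sigma$ defines a functional of norm at most $n^d$. The ball of such functionals has an $n^{-d-1}$-net with at most $(3n^{2d+1})^{C\lambda^{2d}}$ elements. Evaluating them at the approximations of the $\psi_i$ gives vectors $b$ with error at most $Cn^{-d-1}$. Let $\mathcal N$ collect these vectors for all the $h^{-d}$ cells. □

### 3.3 Portfolios with few options

Put $A=10d+40$. Let $I\subset\mathcal G$ contain each index independently with probability $1/2$. It will be the set of listed calls.

**Proposition 9** *With probability tending to one as $n\to\infty$, every function $f=a_0+\sum_{i\in I}a_ig_i$ with at most $n^d\lambda^{-A}$ non-null option holdings satisfies*
$$\int_U|f|\geq\lambda\,n^{-(d+3)/2}\sum_{i\in I}|a_i|.\tag{7}$$

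**Proof.** We will show that a portfolio violating (7) provides a short description of a large subset of $I$, and that a random set has no such subsets. Throughout, $n$ is large.

*Step 1. Sets with a short description.* For an integer $r$ with $n^{1/3}\leq r\leq n^d$, put $s=\lceil r\lambda^{-2d-2}\rceil$. Let $\mathcal H_r$ be the family of sets
$$H=\Big\{i\in\mathcal G;\ \sum_{l=1}^s\tau_i(x^l)\leq t,\ \ |b_i|\geq\tfrac12\Big\},\tag{8}$$
where $x^1,\dots,x^s\in U$, $t\in[0,\infty]$, and $b$ is a sum of at most $2s$ elements of $\mathcal N$. This family does not depend on $I$.

The points matter only through their cells. Once these are fixed, the first condition in (8) defines at most $n^d+1$ different sets. Hence
$$|\mathcal H_r|\leq h^{-ds}(n^d+1)(|\mathcal N|+1)^{2s}\leq e^{Cr/\lambda}.$$
A given set $H$ lies in $I$ with probability $2^{-|H|}$, and $\sum_{r\geq n^{1/3}}e^{Cr/\lambda}2^{-r/2}\to0$. Thus, with probability tending to one,
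$$\text{there are no }r\text{ and }H\in\mathcal H_r\text{ with }H\subset I\text{ and }|H|\geq r/2.\tag{9}$$
Fix $I$ satisfying (9), and suppose that some $f$ as in the statement violates (7).

*Step 2. Normalization.* Put $a_i=0$ for $i\in\mathcal G\setminus I$, and let $a_1^*\geq a_2^*\geq\dots$ be the absolute option holdings in decreasing order. Choose $r$ maximizing $ra_r^*$, and rescale $f$ so that $a_r^*=1$. Let $L$ consist of the indices of the $r$ largest holdings. Then $r\leq n^d\lambda^{-A}$. Moreover $a_j^*\leq r/j$, so $\sum_{i\in I}|a_i|\leq C\lambda r$.

For $F=h^{-2}f$, Lemma 6*a* and the failure of (7) give
$$a_i=\int F\psi_i\quad(i\in\mathcal G),\qquad W:=\int_U|F|\leq Cn^{-(d-1)/2}\lambda^2r.\tag{10}$$
In particular $W\leq n^d$. Also $1\leq|a_i|\leq CW$ for $i\in L$, which forces $r\geq n^{1/3}$. Take $s$ as in Step 1.

*Step 3. Sampling outside the crowded cells.* Apply Lemma 7 to $L$ with $\epsilon=\lambda^{-2d-9}$. The number of cells of $B$ is at most
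$$Cr\lambda^{8d+36-A}=Cr\lambda^{-2d-4}\leq s.$$
Put $\eta=s^{-1}\int_{U\setminus B}|F|$. By (10),
$$\eta\leq Cn^{-(d-1)/2}\lambda^{2d+4}\leq n^{-1/3}.\tag{11}$$
Draw $x^1,\dots,x^s$ independently with density proportional to $|F|1_{U\setminus B}$. If $\eta=0$, take arbitrary points of $U$. Define
$$\sigma=F1_B\,dx+\eta\sum_{l=1}^s sign(F(x^l))\,\delta_{x^l},\qquad V_i=\eta^2\sum_{l=1}^s\tau_i(x^l),$$
where $\delta_x$ is the unit mass at $x$. Then
$$\mathbf E\int\psi_i\,d\sigma=a_i,\qquad\mu_i:=\mathbf EV_i=\eta\int_{U\setminus B}|F|\tau_i.$$
By Lemma 6*b*, the variance of $\int\psi_i\,d\sigma$ is at most $C\mu_i$. The definition of $B$, (10) and (11) give
$$\sum_{i\in L}\mu_i\leq\eta\,\epsilon\,n^{d-1}W\leq C\lambda^{-3}r.$$
Hence at least $r/2$ indices of $L$ satisfy $\mu_i\leq\lambda^{-2}/2$.

There is an outcome for which the following three implications hold for every $i\in\mathcal G$.

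*i)* If $\mu_i\leq\lambda^{-2}/2$, then $V_i\leq\lambda^{-2}$.

*ii)* If $\mu_i>2\lambda^{-2}$, then $V_i>\lambda^{-2}$.

*iii)* If $\mu_i\leq2\lambda^{-2}$, then $|\int\psi_i\,d\sigma-a_i|\leq1/4$.

This is trivial if $\eta=0$. Otherwise $V_i$ is a sum of independent terms in $[0,\eta^2]$, so Chernoff's inequalities bound the failure probabilities of *i)* and *ii)* by $\exp(-c\lambda^{-2}\eta^{-2})$. The random terms in $\int\psi_i\,d\sigma$ are bounded by $C\eta$, so Bernstein's inequality bounds that of *iii)* by $2\exp(-c/(\lambda^{-2}+\eta))$. By (11), all these bounds are $o(n^{-d})$.

*Step 4. The contradiction.* Fix such an outcome. The measure $\sigma$ is carried by at most $2s\leq2n^d$ cells and has total variation at most $W\leq n^d$. Lemma 8, applied to each cell, gives a sum $b$ of at most $2s$ elements of $\mathcal N$ with $|b_i-\int\psi_i\,d\sigma|\leq1/8$ for every $i$. Therefore
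$$H=\{i\in\mathcal G;\ V_i\leq\lambda^{-2},\ |b_i|\geq1/2\}\in\mathcal H_r.$$
If $i\in H$, then *ii)* and *iii)* give $|b_i-a_i|\leq3/8$. Thus $a_i\neq0$, and $H\subset I$. If $i\in L$ and $\mu_i\leq\lambda^{-2}/2$, then *i)* and *iii)* give $V_i\leq\lambda^{-2}$ and $|b_i|\geq5/8$. Thus $|H|\geq r/2$, contradicting (9). □

### 3.4 Optimality of the exponent

**Theorem 10** *Let $d\geq2$, and suppose that Assumptions 1, 2 and 3 hold. There are $\pi_0,c,C>0$, depending only on $d$ and $\varphi$, with the following property. For every sufficiently large $k$ (depending on $\varphi$, $\rho$ and $\delta$) there is an arbitrage free basket market with floor $\pi_0$ such that:*

*a) It has at most $Ck\log^Ak$ options, all of them calls with positive weights and strikes, and its securities are linearly independent.*

*b) Every $k$ of these calls, together with the riskless asset, are priced by an $SDF$ with values in $[1-\delta,1+\delta]$. In particular, $\tilde N_k=0$.*

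*c) $\tilde N\geq c\,(k\log^Ak)^{-\beta}$.*

**Proof.** Let $n\geq3$ be the least integer with $n^d\lambda^{-A}\geq k$. Then $n\to\infty$ with $k$, and $n^d\leq Ck\log^Ak$.

*Step 1. The securities.* Let $I'$ be the set of $(u,v)$ such that $(u,v),\dots,(u,v+d+2)$ all belong to $I$. For large $n$ we have $\mathbf E|I'|\geq2^{-d-4}n^d$, while $|I'|\leq n^d$. Hence $|I'|\geq2^{-d-5}n^d$ with probability at least $2^{-d-5}$.

Fix $I$ satisfying both this inequality and Proposition 9, and list the calls $g_i(X)$, $i\in I$. Linear independence follows from Lemma 6*a*, so *a)* holds.

*Step 2. Large portfolios with small variance.* Put
$$\Psi(s)=\sum_{l=0}^{d+2}(-1)^l\binom{d+2}{l}(s-l)^+.$$
This non-null function equals $\Theta^{(d)}$, where $\Theta\in C^d(\mathbb R)$ is the B-spline with knots $0,\dots,d+2$. Both functions vanish outside $[0,d+2]$. For $i=(u,v)\in I'$ the pay-off
$$f_i=h\Psi(\ell_i/h)=\sum_{l=0}^{d+2}(-1)^l\binom{d+2}{l}g_{(u,v+l)}$$
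is marketed.

Let $\omega(y)=(1+|y|^2)^{-(d+3)/2}$, so that $\varphi(x)\leq C\omega(y)$, and let $\Gamma_1(t)=\int\Psi(s)\Theta(s+t)\,ds$. For $j-i=(u,v)$,
$$\int_{\mathbb R^d}f_if_j\,\omega(y)\,dx=h^3\int\Gamma_1^{(d)}(u\cdot y-v)\,\omega(y)\,dy.$$
In each row of this symmetric matrix, a bounded number of entries with $u=0$ are non-null, and Lemma 5 controls the other ones. The absolute row sums are thus at most $Ch^3$. Consequently, for every vector $\gamma=(\gamma_i)_{i\in I'}$,
$$\Big\|\sum_{i\in I'}\gamma_if_i(X)\Big\|_2\leq Ch^{3/2}|\gamma|.\tag{12}$$

*Step 3. Arbitrage free quotations.* Let $K\geq1$ be a constant to be fixed later. The constants $c$ and $C$ will not depend on it. Put $\nu=\lfloor n/K\rfloor$, and divide $U$ into $\nu^d$ boxes $Q$ of side $1/\nu$ and center $x_Q$. The orthogonal projection of $L^2(Q)$ onto the affine functions is
$$R_Qf(x)=\nu^d\int_Q\kappa_Q(x,x')f(x')\,dx',\qquad\kappa_Q(x,x')=1+12\nu^2(x-x_Q)\cdot(x'-x_Q).$$
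Notice that $|\kappa_Q|\leq1+3d$ on $Q\times Q$.

Choose independent uniform points $\xi_Q\in Q$, put $\vartheta=c_0/(2+6d)$, and define a signed measure $\zeta$ by
$$\zeta(f)=\vartheta\nu^{-d}\sum_Q(f-R_Qf)(\xi_Q).\tag{13}$$
The terms of (13) are independent and centered, and $\zeta(1)=0$. The quotations will be
$$p_i=\mathbb E(g_i(X))+\zeta(g_i),\qquad i\in I.$$

The measure $\zeta$ consists of positive atoms in $U$ and a density on $U$ bounded in absolute value by $c_0/2$. Hence $\varphi\,dx+2\zeta$ is a probability measure. If a marketed pay-off satisfies $f(X)\geq0$ almost surely, then $f\geq0$ on $U$ by continuity, and
$$\Pi(f)=\tfrac12\mathbb E(f(X))+\tfrac12\int f\,(\varphi\,dx+2\,d\zeta)\geq\tfrac12\mathbb E(f(X)).$$
The market is therefore arbitrage free for every choice of the points.

*Step 4. Choice of the points.* For $f=g_i$, only the boxes meeting $\{\ell_i=0\}$ contribute to (13). There are at most $C\nu^{d-1}$ of them, and each term is bounded by $C\nu^{-d-1}$. By Hoeffding's inequality, with probability at least $1-n^{-9d}$,
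$$\max_{i\in I}|\zeta(g_i)|\leq C\nu^{-(d+3)/2}\sqrt\lambda.\tag{14}$$

Now take $\gamma_i=\zeta(f_i)$ for $i\in I'$. The support of $f_i$ fills at most a fraction $(d+2)h\nu\leq C/K$ of each box. If $K$ is large, the Cauchy–Schwarz inequality gives
$$\int_Q(R_Qf_i)^2\leq(1+3d)\,\nu^d\Big(\int_Q|f_i|\Big)^2\leq\frac12\int_Qf_i^2.$$
Since $\int_Uf_i^2=h^3\int\Psi^2$, it follows that
$$\mathbf E|\gamma|^2=\vartheta^2\nu^{-d}\sum_{i\in I'}\sum_Q\int_Q(f_i-R_Qf_i)^2\geq cK^dh^3.$$
We always have $|\gamma|^2\leq Cn^d$, so the outcomes violating (14) contribute $o(h^3)$ to this mean. We can therefore fix the points so that (14) holds and
$$|\gamma|\geq cK^{d/2}h^{3/2}.\tag{15}$$
By (6) and (14), $c\leq p_i\leq C$ for large $n$. This provides the floor $\pi_0$.

*Step 5. Proof of b).* Let $f=a_0+\sum_{i\in I}a_ig_i$ involve at most $k$ calls. By (14) and (7),
$$\Big|\sum_{i\in I}a_i\zeta(g_i)\Big|\leq\frac{CK^{(d+3)/2}}{\sqrt\lambda}\int_U|f|\leq\frac{CK^{(d+3)/2}}{c_0\sqrt\lambda}\,\mathbb E|f(X)|.$$
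For fixed $K$ and large $n$ the last factor is below $\delta$, and Proposition 2 applies.

*Step 6. Proof of c).* The portfolio $f=-\sum_{i\in I'}\gamma_if_i$ has price $\mathbb E(f(X))-|\gamma|^2$. Thus
$$Y=f(X)-\mathbb E(f(X))+|\gamma|^2$$
is a marketed pay-off with null price. By (1) and (12),
$$-\rho(Y)\geq|\gamma|^2-CM_\rho h^{3/2}|\gamma|.$$
In view of (15), we can fix $K$, depending only on $d$, $\varphi$ and $M_\rho$, so that $-\rho(Y)\geq|\gamma|^2/2$.

The purchases and the sales in $Y$ have the same value, and one of the two sides contains only options. That value is therefore at most $C\sum_i|\gamma_i|\leq Cn^{d/2}|\gamma|$. Dividing the portfolio by this bound makes it feasible in (2), and
$$\tilde N\geq c\,n^{-d/2}|\gamma|\geq c\,n^{-(d+3)/2}=c\,(n^d)^{-\beta}\geq c\,(k\log^Ak)^{-\beta}.\qquad\square$$

**Corollary 11** *Under the assumptions of Theorem 10, fix $0<\pi\leq\pi_0$. Let $k(\varepsilon)$ be the least $k$ such that $\tilde N-\tilde N_k\leq\varepsilon$ in every arbitrage free basket market with floor $\pi$. There are $c',C'>0$, independent of $\varepsilon$, such that for small $\varepsilon$*
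$$c'\,\varepsilon^{-2d/(d+3)}\log^{-A}(1/\varepsilon)\leq k(\varepsilon)\leq C'\varepsilon^{-2d/(d+3)}.$$

**Proof.** $\tilde N_k$ is non-decreasing in $k$, and $1/\beta=2d/(d+3)$. Apply Theorems 3 and 10. □

**Remark 12** The distribution of $X$ and the risk measure are given in advance in Theorem 10. Only the listed calls and their quotations are constructed. Thus the theorem applies to two imperfectly correlated Black and Scholes assets and to the $CVaR$ at any level, with $\beta=5/4$. The statement is asymptotic, and no effort has been made to reduce $A$ or the threshold for $k$. □

## 4 Some actuarial and financial implications

### 4.1 An actuarial example

Balbás *et al.* (2016) observe that a $GD$ makes premium calculation ill-posed when the premium is invested in the market. Given non-negative claims $Z\in L^2$, the insurer's problem is
$$Min\ \Pi(y)\quad\begin{cases}\rho(y-Z)\leq0\\ y\text{ is a marketed pay-off.}\end{cases}\tag{16}$$
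Tests with a limited number of hedging instruments may give no sign of this failure.

**Proposition 13** *In the market of Theorem 10, every solution of the constraints of (16) involving at most $k$ options costs at least $(1-\delta)\mathbb E(Z)$. Nevertheless, (16) is unbounded.*

**Proof.** If $y$ is feasible and involves at most $k$ options, take the $SDF$ $z\in\Delta_\rho$ of Theorem 10*b*. Then
$$0\geq\rho(y-Z)\geq\mathbb E(Zz)-\Pi(y)\geq(1-\delta)\mathbb E(Z)-\Pi(y).$$
For the second claim take $Y$ from Step 6 and $t>0$. The pay-off $tY+t\rho(Y)+\rho(-Z)$ is feasible by sub-additivity. Its price $t\rho(Y)+\rho(-Z)$ tends to $-\infty$ as $t$ grows. □

### 4.2 Financial examples

By (3), Theorem 3 is also a statement about price modifications. Under its assumptions, suppose that every $k$ options can be made $GD$ free with a relative modification of size at most $\varepsilon$. These modifications need not agree with each other. Still, a single modification of size at most $\varepsilon+CM_\rho\pi^{-1}k^{-\beta}$ works for the whole market. The proof also tells an investor how to capture all but $CM_\rho\pi^{-1}k^{-\beta}$ of the $GD$ size with $k$ options.

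Theorem 10 limits what can be learned about market integration from pairwise comparisons. Distribute its calls among $O(\log^Ak)$ exchanges, with at most $k/2$ calls in each. Every two exchanges share an $SDF$ within $\delta$ of one, and their joint $GD$ size vanishes. The union of all of them has a $GD$ whose size is, up to logarithms, the largest one that Theorem 3 allows when $\tilde N_k=0$.

## 5 Conclusion

Because the $GD$ size is measured per dollar of sales, it can be approximated from small submarkets. For basket options on $d\geq2$ assets, under Assumptions 1–3 and with a small fixed floor on the quotations, the optimal exponent of this approximation is $1/2+3/(2d)$. It cannot be improved even if the market is arbitrage free and every inspected submarket has an almost constant $SDF$. In particular, no fixed number of options is enough to certify the absence of $GD$.

Three questions remain open here. We do not know whether the logarithmic factor can be removed. The lower bound does not cover a single underlying asset. Finally, the construction relies on some calls not being listed, so markets quoting every basket and every strike might have a better exponent.
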